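\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Derivation of the Symmetric Location--Price Equilibrium in Varian's Model of Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakagawa (2017) solved a duopoly version of Varian's model of sales in which firms locate on a Hotelling line before setting prices. We give a shorter, self-contained proof of the main results, for the same model and parameter range. First, a symmetric subgame perfect equilibrium exists. Its location distribution is found by maximizing a quadratic, and the same argument shows that no other symmetric location distribution is possible. Second, both locations and prices are randomized, provided that the informed consumers are worth serving. Third, in every symmetric equilibrium each firm earns exactly the maximum monopoly profit from its loyal consumers. Without symmetry this holds for at least one firm, but can fail for the other.
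\end{abstract}

\section{Introduction}
Varian (1980) explained sales as the mixed strategies of firms that must charge a single price to loyal and to informed consumers. Nakagawa (2017) asked what happens when two such firms first choose their products. Each firm has fans at one end of a Hotelling line, and the informed consumers are at the center. A move toward the center makes a firm a stronger competitor, but it lowers the price that the firm's fans will accept.

In this article, we reprove the three main results of that study under its own assumptions, which are given in Section 2. First, there is a symmetric subgame perfect equilibrium. Second, it involves randomization at both stages whenever the informed consumers are worth serving. Third, competition dissipates all gains from these consumers, so that in a symmetric equilibrium each firm earns what it would earn as a monopolist over its fans.

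The original proof works by cases. It finds the profits of the price game separately in three regions of locations, and divides one region again to construct the strategies. It then proposes a location strategy for each of three parameter ranges. The two mixed strategies are checked by integration by parts, and one of them also needs a cutoff equation and an analysis of deviations outside its support.

Two observations remove these divisions. In the price game, a single undercutting inequality, together with the usual argument against ties, gives one profit formula for all locations:
\[
\Pi(s,t)=1-s^2+\max\{w(s)-w(t),0\}.
\]
Here $s$ and $t$ are the distances of the firm and of its rival from their respective fans, and $w(s)$ is what the informed consumers would add to the profit of a firm with no rival.

In the location game, this formula turns the symmetric equilibrium into the solution of a one-person problem: \emph{draw $u$ uniformly from $[0,1]$ and choose the $s$ that maximizes $uw(s)-s^2$.} One identity shows that this rule is both sufficient and necessary. Completing a square then gives the distribution, its cutoff and the three parameter ranges together. The necessity, that is, uniqueness of the symmetric location distribution, is not in Nakagawa (2017).

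Section 2 states the model and the theorem. Sections 3 and 4 solve the price game and the location game, and Section 5 concludes. The proofs for the price game are in the appendices. No result from the literature discussed below is used without proof.

\subsection{Literature}
The model joins Varian (1980) to the location--price game of Hotelling (1929), with the quadratic transportation cost of d'Aspremont et al.\ (1979). The model, the equilibrium profits and the equilibrium distributions are due to Nakagawa (2017), whose numbered results we cite from the arXiv version. Our Propositions~\ref{profit} and~\ref{exist} replace Propositions 1--3, 8 and 9 and Lemmas 4--7 of that paper. Our Lemma~\ref{quad} and Proposition~\ref{loc} replace its Propositions 5--7. We keep two of its short arguments, in Lemma~\ref{dom} and Proposition~\ref{one}. Our method also draws on two other lines of work.

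The first concerns asymmetric models of sales. Narasimhan (1988) and Baye et al.\ (1992) analyzed equilibria with captive consumers. Siegel (2009) showed that payoffs in generic all-pay contests are determined by the players' break-even bids. Shelegia and Wilson (2021) let heterogeneous firms compete in the utility that they offer. Myatt and Ronayne (2023) allowed asymmetric costs and a prior choice of technology. Break-even offers, undercutting and the argument against ties are standard tools of this literature. We arrange them so that all location pairs are treated at once.

The second concerns investment before an auction. The formula for $\Pi$ is, up to a constant, the payoff of a bidder who pays $s^2$ for the valuation $w(s)$ before a second-price auction. Quint and Kojima (2024) proved existence and essential uniqueness of symmetric equilibrium in a class of pre-auction investment games. Gershkov et al.\ (2021) described an investing bidder by a convex function of the probability of winning, and our $\max_s\{uw(s)-s^2\}$ is a function of this kind. The envelope argument that we apply to it is the familiar one of Myerson (1981) and Milgrom and Segal (2002).

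\section{The Model}
Three groups of consumers with unit demand live on $[0,1]$. Groups $C_1$ and $C_2$, located at $0$ and $1$, each have mass $1$ and reservation value $1$. Group $C_i$ buys only from Firm $i$, and we call its members the fans of that firm. The informed group $C_3$, located at $1/2$, has mass $x$ and reservation value $y$.

A consumer's delivered price is the firm's price plus the squared distance to the firm. Consumers buy if the delivered price is at most their reservation value. Group $C_3$ takes the lower delivered price and splits equally at a tie. Production is costless.

The firms simultaneously choose $z_1\in[0,1/2]$ and $z_2\in[1/2,1]$. They observe both locations and then simultaneously choose prices $p_1,p_2\ge0$. Mixed strategies are allowed at both stages. As in Nakagawa (2017), we assume throughout that
\begin{equation}\label{A}
x\ge1,\qquad 0<xy<\tfrac34(1+x).
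\end{equation}

We record locations by $s_1=z_1$ and $s_2=1-z_2$, both in $[0,1/2]$. An equilibrium has \emph{symmetric locations} if $s_1$ and $s_2$ have the same distribution. It is \emph{symmetric} if, in addition, exchanging $s_1$ and $s_2$ exchanges the two price distributions. Put
\[
k=1+x,\qquad a=\frac12-2\Big(y-\frac1k\Big),
\]
and let $\hat s$ be the point of $[0,1/2]$ nearest to $a$.

\begin{thm}
Assume \eqref{A}.
\begin{enumerate}
\item[(i)] A symmetric subgame perfect equilibrium exists. In every subgame perfect equilibrium with symmetric locations, each $s_i$ has the distribution function
\begin{equation}\label{G}
G(s)=\frac{2\max\{s,\hat s\}}{1+x(1-2\max\{s,\hat s\})},\qquad 0\le s\le\tfrac12 .
\end{equation}
\item[(ii)] If $y(1+x)>1$, then in every such equilibrium both firms randomize their locations. With positive probability both $s_i$ are positive, and almost surely in that event both firms randomize their prices. If $y(1+x)\le1$, the locations are $z_1=0$ and $z_2=1$.
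\item[(iii)] In every subgame perfect equilibrium, the smaller of the two expected profits is $1$. Both are $1$ if the locations are symmetric or if $y(1+x)\le1$. If $y(1+x)>1$, there is also an asymmetric subgame perfect equilibrium in which one firm earns more than $1$.
\end{enumerate}
\end{thm}

We call the delivered price that a firm offers to $C_3$ its \emph{quote}. For a firm at $s$, define
\begin{align*}
m(s)&=1-s^2, & b(s)&=d(s)+m(s)=\tfrac54-s,\\
d(s)&=(\tfrac12-s)^2, & c(s)&=d(s)+m(s)/k .
\end{align*}
The price $p$ corresponds to the quote $p+d(s)$. The highest quote that keeps the fans is $b(s)$, and it guarantees the profit $m(s)$. At the break-even quote $c(s)$, selling to the fans and to all of $C_3$ yields this same profit. Both $b$ and $c$ are strictly decreasing. Since $k\ge2$,
\begin{equation}\label{cb}
c(s)<b(s)\quad\text{and}\quad c(s)\le c(0)\le\tfrac34\le b(t)\qquad\text{for all }s,t\in[0,\tfrac12].
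\end{equation}
We write $m_i=m(s_i)$, and likewise for other functions of location. The rival of Firm $i$ is Firm $j$.

Let $Q_j$ be the random quote of Firm $j$. The expected share of $C_3$ that Firm $i$ obtains with the quote $q$ is
\[
\rho_i(q)=
\begin{cases}
\Pr(Q_j>q)+\frac12\Pr(Q_j=q), &\text{if }q\le y,\\
0, &\text{if }q>y.
\end{cases}
\]
This is nonincreasing in $q$. A quote $q\in[d_i,b_i]$ earns $(q-d_i)(1+x\rho_i(q))$.

\begin{lem}\label{dom}
Every quote $q>b_i$ is strictly dominated by $b_i$.
\end{lem}
\begin{proof}
Let $\rho=\rho_i(q)$. The quote $q$ loses the fans and earns at most $xy\rho$, while $b_i$ earns at least $\frac34(1+x\rho)$. The second expression is the larger at $\rho=0$ and, by \eqref{A}, at $\rho=1$. Hence it is the larger for all $\rho\in[0,1]$.
\end{proof}

From now on, we restrict Firm $i$ to quotes in $[d_i,b_i]$.

\section{Price Game}
Fix any pair of locations. Write $v^+=\max\{v,0\}$, and define
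\[
w(s)=k\,(y-c(s))^+,\qquad \ell_i=\max\{c_i,\min\{c_j,y\}\},\qquad \pi_i=k(\ell_i-d_i).
\]
The function $w$ is continuous and nondecreasing, and
\begin{equation}\label{pi}
\pi_i=m_i+k(\min\{c_j,y\}-c_i)^+=m_i+(w_i-w_j)^+ .
\end{equation}
For the last equality, note that $w_i-w_j=k(\min\{c_j,y\}-\min\{c_i,y\})$, and that both positive parts vanish if $c_i>y$.

We begin with the equilibrium profits.

\begin{prop}\label{profit}
In every equilibrium of the price subgame, Firm $i$ earns $\pi_i$.
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

One rule gives equilibrium strategies in all subgames. Let $h=\min\{y,b_1,b_2\}$, and let $U_1,U_2$ be independent and uniform on $[0,1]$.

\begin{prop}\label{exist}
Put $R_i=d_j+\pi_j/(1+xU_i)$. The following quotes form an equilibrium of the price subgame:
\[
Q_i=
\begin{cases}
R_i, &\text{if }R_i<h,\\
b_i, &\text{if }R_i\ge h\text{ and }\pi_i=m_i,\\
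h, &\text{if }R_i\ge h\text{ and }\pi_i>m_i.
\end{cases}
\]
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

When both firms have left the ends of the line and both can gain from serving $C_3$, price dispersion is unavoidable.

\begin{prop}\label{mixed}
If $s_1,s_2,w_1,w_2$ are all positive, then both firms randomize in every equilibrium of the price subgame.
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\section{Location Game}
By Proposition~\ref{profit} and \eqref{pi}, the location strategies of any subgame perfect equilibrium form an equilibrium of the symmetric game with payoff
\[
\Pi(s,t)=1-s^2+(w(s)-w(t))^+,\qquad s,t\in[0,\tfrac12].
\]
Conversely, any equilibrium of this game becomes subgame perfect when it is followed by the rule of Proposition~\ref{exist}. That rule is measurable in the locations and treats the firms alike. It therefore remains to study $\Pi$.

\begin{prop}\label{one}
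In every equilibrium of the location game, the smaller of the two payoffs is $1$. In a symmetric equilibrium, both are $1$.
\end{prop}
\begin{proof}
Each firm secures $1$ at $s=0$. Let $s_0$ be the least point in the union of the two supports. Expected payoffs are continuous in a firm's own location, so $s_0$ is a best response for a firm whose support contains it. Since $w$ is nondecreasing, that firm earns $1-s_0^2\le1$. In a symmetric equilibrium the two payoffs are equal.
\end{proof}

Next we solve the one-person problem. For $u\in[0,1]$, put
\[
J(u,s)=uw(s)-s^2,\qquad r(u)=\frac{ku}{2(1+xu)},\qquad
\sigma^*(u)=
\begin{cases}
r(u), &\text{if }r(u)>a,\\
0, &\text{otherwise.}
\end{cases}
\]
The function $r$ increases strictly from $0$ to $1/2$, so $\sigma^*$ is nondecreasing.

\begin{lem}\label{quad}
The maximum of $J(u,\cdot)$ on $[0,1/2]$ is $\frac{ku}{2}(r(u)-a)^+$. It is attained at $\sigma^*(u)$, and only there unless $r(u)=a$.
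\end{lem}
\begin{proof}
Expanding gives $k(y-c(s))=k(s-a/2)-xs^2$. Completing the square, we obtain
\[
J(u,s)=\max\Big\{-s^2,\ \frac{ku}{2}\,(r(u)-a)-(1+xu)(s-r(u))^2\Big\}.
\]
The first entry peaks at $s=0$ and the second at $s=r(u)$. Comparing the two peaks gives the result.
\end{proof}

Let $U$ be uniform on $[0,1]$.

\begin{prop}\label{loc}
The location game has exactly one symmetric equilibrium. In it, each firm's location is distributed as $\sigma^*(U)$.
\end{prop}
\begin{proof}
Any mixed strategy is the distribution of $\sigma(U)$ for a nondecreasing $\sigma:[0,1]\to[0,1/2]$, its quantile function. Put $W(u)=\int_0^u w(\sigma(v))\,dv$. Against this strategy, the location $s$ earns
\[
V(s)=1-s^2+\int_0^1\big(w(s)-w(\sigma(v))\big)^+dv .
\]
The difference $w(s)-w(\sigma(v))$ is nonincreasing in $v$. The integral of its positive part is therefore its largest integral over an interval $[0,u]$. Thus
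\begin{equation}\label{key}
V(s)=1+\max_{0\le u\le1}\{J(u,s)-W(u)\}.
\end{equation}
If $s=\sigma(u)$, the difference vanishes at $v=u$, so the maximum is attained at this $u$.

Suppose that $\sigma$ is a symmetric equilibrium. By Proposition~\ref{one}, $V\le1$ everywhere and $V(\sigma(u))=1$ for almost every $u$. By \eqref{key}, $J(u,s)\le W(u)$ for all $u$ and $s$, and $J(u,\sigma(u))=W(u)$ for almost every $u$. Hence $\sigma(u)$ maximizes $J(u,\cdot)$ for almost every $u$, and Lemma~\ref{quad} gives $\sigma=\sigma^*$ almost everywhere.

Conversely, let $\sigma=\sigma^*$ and $\phi(u)=\max_sJ(u,s)=J(u,\sigma(u))$. For $v<v'$, optimality at $v'$ and at $v$ gives
\[
(v'-v)\,w(\sigma(v))\le\phi(v')-\phi(v)\le(v'-v)\,w(\sigma(v')).
\]
Since $\phi(0)=0$, summing over any partition of $[0,u]$ places $\phi(u)$ between the lower and upper Riemann sums for $W(u)$. Hence $\phi=W$. By \eqref{key}, $V\le1$ everywhere and $V(\sigma(u))=1$ for every $u$, so $\sigma^*$ is an equilibrium.
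\end{proof}

\begin{proof}[Proof of the Theorem]
(i) Existence, and uniqueness of the location distribution, follow from Proposition~\ref{loc} and the opening paragraph of this section. For $s\in[0,1/2]$, we have $\sigma^*(u)\le s$ exactly when $r(u)\le\max\{s,\hat s\}$. Since $r^{-1}(t)=2t/(1+x(1-2t))$, this gives \eqref{G}.

(ii) The condition $ky>1$ is equivalent to $a<1/2$. If it fails, then $\sigma^*\equiv0$. If it holds, then $G$ has a positive density on $(\hat s,1/2)$. Whenever $\sigma^*(u)>0$, Lemma~\ref{quad} gives $J(u,\sigma^*(u))>0$, and so $w(\sigma^*(u))>0$. Proposition~\ref{mixed} therefore applies when both firms draw a positive location.

(iii) Proposition~\ref{one} gives the first claim and the symmetric case. If $ky\le1$, then $\Pi(s,t)\le1+J(1,s)\le1$ by Lemma~\ref{quad}, so both profits are $1$. If $ky>1$, the same lemma shows that $\Pi(s,0)=1+J(1,s)-w(0)$ has the unique maximizer $s=1/2$. Moreover, $\Pi(s,1/2)=1-s^2$ is maximized at $s=0$. Thus $(s_1,s_2)=(0,1/2)$ is an equilibrium, and Firm 2 earns $\Pi(1/2,0)>\Pi(0,0)=1$.
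\end{proof}

\begin{remark}
The three location equilibria of Nakagawa (2017, Propositions 5--7) correspond to the position of $a$. If $a<0$, that is, $(y-1/4)(1+x)>1$, then $G$ is atomless with support $[0,1/2]$. If $0\le a\le1/2$, the mass that the distribution of $r(U)$ puts on $[0,a]$ is moved to $0$. If $a>1/2$, that is, $y(1+x)<1$, all the mass is at $0$. Whenever $a<1/2$, the support of the location pair contains maximum differentiation, minimum differentiation and asymmetric pairs.
\end{remark}

\begin{remark}
Proposition 4 of Nakagawa (2017), which gives the profit $1$, appears in a section on symmetric equilibria but is worded for all subgame perfect equilibria. By (iii), the unrestricted reading holds exactly when $y(1+x)\le1$. The asymmetric equilibrium used above is noted in Remark 3 of that paper. For $x=y=1$, its profits are $1$ and $3/2$.
\end{remark}

\section{Conclusions and Remarks}
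Price competition leaves each firm with the profit from its fans, plus any advantage that it has over its rival in serving the informed consumers. Location is thus an investment, with cost $s^2$, in the value $w(s)$.

In the symmetric equilibrium, a firm at quantile $u$ of the location distribution chooses the product that it would choose if it had the informed consumers to itself with probability $u$. Different quantiles generally call for different products, which is why locations can be dispersed although $\Pi$ is continuous. The firm at the lowest quantile stays with its fans and earns $1$. All quantiles must be equally profitable, so the informed market adds nothing to expected profit.

\appendix
\section{Uniqueness of equilibrium profit}
\begin{proof}[Proof of Proposition~\ref{profit}]
Fix an equilibrium, and write the profit of Firm $i$ as $k(\lambda_i-d_i)$. We must show that $\lambda_i=\ell_i$. Since $b_i$ guarantees $m_i$, we have $\lambda_i\ge c_i$.

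A quote below $\lambda_j$ cannot earn the equilibrium profit of Firm $j$, so $Q_j\ge\lambda_j$ almost surely. It follows that
\begin{equation}\label{under}
\lambda_i\ge\min\{\lambda_j,y,b_i\}.
\end{equation}
Otherwise a quote slightly above $\lambda_i$ would win the fans and all of $C_3$, and would be a profitable deviation. Since $\lambda_j\ge c_j$, and $b_i\ge c_j$ by \eqref{cb}, we obtain $\lambda_i\ge\ell_i$.

Next, $\lambda_i=c_i$ for at least one firm. Suppose instead that each Firm $i$ earns more than $m_i$. A quote $q$ earns at most $m_i(1+x\rho_i(q))$, so there is $\delta>0$ such that every best response of either firm has share at least $\delta$. Let $\bar q$ be the greatest point in the union of the two supports, say in that of Firm 1. Firm 1 has best responses $q_n\le\bar q$ converging to $\bar q$, and they satisfy $q_n\le y$ and $\Pr(Q_2\ge q_n)\ge\delta$. Hence $\bar q\le y$ and $\Pr(Q_2=\bar q)\ge\delta$. Thus $\bar q$ is a best response of Firm 2, and its share there is $\frac12\Pr(Q_1=\bar q)\ge\delta$. An arbitrarily small price cut at least doubles this share, which is a contradiction.

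Finally, we show that $\lambda_i\le\ell_i$. This is clear if $\lambda_i=c_i$. If $\lambda_i>c_i$, then Firm $i$ sells to $C_3$ with positive probability, so $\lambda_i\le y$. Also $\lambda_j=c_j<b_j$, by the previous paragraph and \eqref{cb}. Inequality \eqref{under} for Firm $j$ now gives $\lambda_i\le c_j$. Hence $\lambda_i\le\min\{c_j,y\}\le\ell_i$.
\end{proof}

\section{Other proofs}
\begin{proof}[Proof of Proposition~\ref{exist}]
We use two consequences of the definition of $\ell_i$ and of \eqref{cb}.
\begin{enumerate}
\item[(a)] If $R_i<h$, then $\ell_j\le R_i<y$. This forces $c_1,c_2<y$, so $\ell_i=\ell_j$ and $R_i\in[\ell_i,h)$.
\item[(b)] If $\pi_i>m_i$, then $c_i<\min\{c_j,y\}=\ell_i\le h$. Hence $s_i>s_j$, so $\pi_j=m_j$ and $b_j>b_i\ge h$. In particular, Firm $j$ never quotes $h$.
\end{enumerate}
These show that $Q_i$ always lies in $[d_i,b_i]$.

Let $d_i<q\le h$. Then $q-d_i\le m_i\le\pi_i$, and the definition of $R_j$ gives
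\begin{equation}\label{flat}
(q-d_i)\big(1+x\Pr(R_j>q)\big)=\min\{k(q-d_i),\pi_i\}.
\end{equation}
The variable $R_j$ has no atoms, and $\min\{Q_j,h\}=\min\{R_j,h\}$. So $\rho_i(q)\le\Pr(R_j>q)$, with equality unless $q=h$ and Firm $j$ quotes $h$ with positive probability. By \eqref{flat}, the quote $q$ earns at most $\pi_i$. A quote in $(h,b_i]$ exceeds $y$ or $b_j$, so it sells only to the fans and earns at most $m_i\le\pi_i$. The quote $d_i$ earns $0$. Thus no quote earns more than $\pi_i$.

Each quote that Firm $i$ uses attains this bound. For $R_i$ and for $h$, this follows from \eqref{flat} together with (a) and (b), respectively. In the remaining case, $b_i$ guarantees $m_i=\pi_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{mixed}]
Here $c_i<y$ and $c_i<c(0)\le3/4$ for both firms, so $\ell_1$ and $\ell_2$ have a common value $\ell<h$. By Proposition~\ref{profit}, Firm $i$ earns $k(\ell-d_i)$. Neither firm can use a fixed quote above $\ell$, since its rival would then gain by quoting slightly above $\ell$. If Firm $i$ uses a fixed quote of at most $\ell$, it needs all of $C_3$ to earn $k(\ell-d_i)$. Firm $j$ then sells only to its fans, and so must use the fixed quote $b_j>\ell$, which we have just excluded.
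\end{proof}

\begin{thebibliography}{99}
\bibitem{BKV} Baye, M. R., D. Kovenock and C. G. de Vries (1992). It takes two to tango: equilibria in a model of sales. \emph{Games and Economic Behavior} 4, 493--510.
\bibitem{AGT} d'Aspremont, C., J. J. Gabszewicz and J.-F. Thisse (1979). On Hotelling's ``Stability in competition''. \emph{Econometrica} 47, 1145--1150.
\bibitem{GMSZ} Gershkov, A., B. Moldovanu, P. Strack and M. Zhang (2021). A theory of auctions with endogenous valuations. \emph{Journal of Political Economy} 129.
\bibitem{H} Hotelling, H. (1929). Stability in competition. \emph{Economic Journal} 39, 41--57.
\bibitem{MS} Milgrom, P. and I. Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70, 583--601.
\bibitem{MR} Myatt, D. P. and D. Ronayne (2023). Asymmetric models of sales. CRC TRR 190 Rationality and Competition Discussion Paper 450.
\bibitem{M} Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research} 6, 58--73.
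\bibitem{Nak} Nakagawa, K. (2017). Horizontal product differentiation in Varian's model of sales. arXiv:1705.02594.
\bibitem{Nar} Narasimhan, C. (1988). Competitive promotional strategies. \emph{Journal of Business} 61, 427--449.
\bibitem{QK} Quint, D. and F. Kojima (2024). Symmetric equilibrium in pre-auction investment. University of Tokyo working paper UTMD-070, revised January 2026.
\bibitem{SW} Shelegia, S. and C. M. Wilson (2021). A generalized model of advertised sales. \emph{American Economic Journal: Microeconomics} 13.
\bibitem{S} Siegel, R. (2009). All-pay contests. \emph{Econometrica} 77, 71--92.
\bibitem{V} Varian, H. R. (1980). A model of sales. \emph{American Economic Review} 70, 651--659.
\end{thebibliography}

\end{document}
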